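# Covering a Tree Ensemble with Prime Implicant Explanations Is $\Sigma_2^p$-Hard to Approximate within a Nearly Exponential Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A coverage-based prime implicant explanation (CPI-Xp) is a most general faithful rule that accounts for one prediction. For tree-based models, one can be derived with polynomially many calls to a SAT oracle, and it has been proposed to assemble such rules into a global explanation by set covering. We study the complexity of this second step for random forests and boosted trees with $n$ Boolean conditions. For every $\alpha<1$, we prove that approximating the least number of CPI-Xps covering the positive class within a factor $2^{n^\alpha}$ is $\Sigma_2^p$-hard, even when the depth of the trees is a constant depending on $\alpha$. For a factor $2^{\gamma n}$ with $0<\gamma<1$, the gap problem is only coNP-complete. We also consider models of polynomial size that have a cover of polynomial size. Under an exponential-time hypothesis for $\exists\forall$ formulas, no algorithm with a SAT oracle finds a cover of them, of any size, in time $2^{O(n^{1/2-\delta})}$ with $\delta>0$. The exponent $1/2$ is optimal.

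## 1 Introduction

Tree ensembles are accurate predictors, but their decisions cannot be read off their trees. Formal explainable AI addresses this by deriving rules that provably entail a given prediction. Among such rules, *coverage-based prime implicant explanations* (CPI-Xps) are those that apply to a maximal set of instances [Cooper and Amgoud, 2023]. Recognising them is $\Pi_2^p$-complete under arbitrary domain constraints. For tree-based models, however, Audemard *et al.* [2026] compute one with polynomially many implicant tests, and Amadori *et al.* [2026] enumerate those of an instance in incremental polynomial time with an NP oracle. A SAT solver is thus sufficient to explain one decision.

Someone who audits a model needs a set of faithful rules that together account for every accepted instance. Audemard *et al.* end their paper by proposing to build more global explanations from CPI-Xps with set-cover algorithms. Some models have no small cover, so the relevant question is the following: when a small cover exists, can a reasonably small one be found with the help of a SAT solver?

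In this paper, we *show that it cannot in the worst case, unless the polynomial hierarchy collapses, and we measure the size of the obstacle*. Let $n$ be the number of Boolean conditions of a random forest or a boosted tree.

- For every $\alpha<1$, it is $\Sigma_2^p$-complete to distinguish models covered by polynomially many CPI-Xps from models that need $2^{n^\alpha}$ times as many. For a factor $2^{\gamma n}$, the problem falls to coNP.
- Suppose that the model and its smallest cover have polynomial size. With a SAT oracle, some cover can be computed in time $2^{n^{1/2+o(1)}}$. The exponent $1/2$ cannot be lowered under Hypothesis (H), stated in Section 2.
- Restricting attention to a dataset does not remove the difficulty. For $M$ given instances, distinguishing a cover of size $M^\varepsilon$ from the absence of one of size $M^{1-\varepsilon}$ is $\Sigma_2^p$-hard under randomised reductions.

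Over Boolean attributes, a cover is a DNF formula for the classifier, so the closest earlier work concerns DNF minimisation. Umans [2001] proved that problem $\Sigma_2^p$-complete, and it is $\Sigma_2^p$-hard to approximate within polynomial factors [Umans, 1999; Ta-Shma *et al.*, 2007]. There the input is itself a DNF formula, which bounds the gap by the input size. For more succinct inputs, exponential gaps that are coNP-hard are easy to obtain, but they are no obstacle to an algorithm equipped with a solver. To our knowledge, no gap was known to be both exponential and hard for the second level.

The $2^{n^{1/2+o(1)}}$ upper bound follows from the learning algorithm of Hellerstein *et al.* [2012]. That algorithm is optimal among learners that propose DNF formulas and only receive counterexamples. Our conditional lower bound applies to algorithms that inspect the model and ask arbitrary SAT queries.

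Section 2 fixes the definitions. Section 3 states the results, and Section 4 describes the reduction behind the lower bounds. All proofs are in the supplementary material that follows the references.

## 2 Formal Preliminaries

**Tree-based models.** We follow the setting of [Audemard *et al.*, 2026]. A *random forest* outputs 1 when a strict majority of its decision trees do. A *boosted tree* outputs 1 when the values of its regression trees have a positive sum. Both can express the condition "at least $\theta$ of these decision trees output 1" by adding constant trees.

A model $f$ is a Boolean function of the $n$ conditions that it tests, and $|f|$ is its number of nodes. Its *domain theory* $\Sigma^f$ consists of binary clauses that order the thresholds of each numerical attribute and make the values of each categorical attribute exclusive. An *instance* is a truth assignment to the conditions that satisfies $\Sigma^f$. It is *positive* if $f$ maps it to 1, and *negative* otherwise. Our upper bounds allow all attribute types. Our lower bounds use only Boolean attributes, for which $\Sigma^f$ is empty.

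**Local and global explanations.** A term *covers* the instances that satisfy it.

**Definition 1.** *An* explanation *is a term that covers at least one instance and no negative instance. It is a* CPI-Xp *if no explanation covers a strict superset of the instances it covers.*

**Definition 2.** *A* global explanation *of $f$ is a set of explanations that together cover all positive instances. The least size of such a set is denoted by $\mathrm{cov}(f)$.*

Any explanation can be generalised to a CPI-Xp with polynomially many implicant tests (see Part A of the supplementary material). Requiring the members of a global explanation to be CPI-Xps therefore changes none of our results.

**Example 1.** *Let $f\equiv(B_1\wedge B_2)\vee(\overline{B_1}\wedge B_3)$ over Boolean attributes. The instance $(1,1,1)$ has two CPI-Xps, $\{B_1,B_2\}$ and $\{B_2,B_3\}$. We have $\mathrm{cov}(f)=2$, and the second CPI-Xp belongs to no global explanation of size 2.*

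**Complexity.** Approximation is formalised by a promise problem.

**Definition 3.** *The input of $\mathrm{GAP}(g)$ is a model $f$ and an integer $s\ge1$ in unary. The answer is yes if $\mathrm{cov}(f)\le s$, and no if $\mathrm{cov}(f)>s\cdot g(n)$.*

An *$\exists\forall$ formula of size $r$* is a statement $\exists\sigma\,\forall\omega\;\varphi(\sigma,\omega)$, where $\varphi$ is a circuit of fan-in two with at most $r$ gates and inputs. Deciding its truth is $\Sigma_2^p$-complete. An algorithm with a SAT oracle pays for writing its queries and receives each answer in one step. Only the lower bounds of Theorem 3 use the following assumption, which is stronger than $\mathrm{P}^{\mathrm{NP}}\ne\Sigma_2^p$.

**Hypothesis (H).** *For no $\delta>0$ can $\exists\forall$ formulas of size $r$ be decided in deterministic time $2^{O(r^{1-\delta})}$ with a SAT oracle.*

Logarithms are in base 2.

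## 3 Computing Global Explanations

Our main result is that even very rough estimates of $\mathrm{cov}(f)$ are hard for the second level.

**Theorem 1.** *For every $\alpha\in(0,1)$, $\mathrm{GAP}(2^{n^\alpha})$ is $\Sigma_2^p$-complete for random forests and for boosted trees. Hardness holds when the attributes are Boolean, $|f|\le n^6$, $s$ is the number of trees, and the depth is bounded by a constant depending on $\alpha$. Depth 6 suffices for $\alpha<1/2$.*

**Corollary 1.** *A global explanation of a random forest or boosted tree $f$ can be computed with a SAT oracle in time polynomial in $|f|+\mathrm{cov}(f)$ if and only if $\mathrm{P}^{\mathrm{NP}}=\Sigma_2^p$.*

The factor in Theorem 1 cannot be raised to $2^{\gamma n}$ unless the polynomial hierarchy collapses, because such large values of $\mathrm{cov}(f)$ can be certified.

**Definition 4.** *An* $(s,j)$-obstruction *is a list of $sj$ positive instances together with, for every choice of $j$ entries, a negative instance satisfying all literals common to these entries.*

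**Example 2** (Example 1 continued)**.** *The positive instances $(1,1,0)$ and $(0,0,1)$ share no literal. With the negative instance $(0,0,0)$, they form a $(1,2)$-obstruction.*

Certificates for DNF size are studied in [Hellerstein *et al.*, 2012], and forming terms from the common literals of random instances is a device used in [De *et al.*, 2015].

**Proposition 1.** *If $f$ has an $(s,j)$-obstruction, then $\mathrm{cov}(f)>s$. Conversely, if $\mathrm{cov}(f)>sg$ for an integer $g\ge9n^2$, then $f$ has an $(s,j)$-obstruction with $j=\lceil4n/\log g\rceil$.*

**Theorem 2.** *For every $\gamma\in(0,1)$, $\mathrm{GAP}(2^{\gamma n})$ is coNP-complete for random forests and for boosted trees.*

Our reduction is economical enough to give the optimal exponents of the running times as well.

**Theorem 3.** *Fix $c\ge6$. Consider random forests or boosted trees with $|f|\le n^c$, and deterministic algorithms with a SAT oracle.*

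1. *Under the promise $\mathrm{cov}(f)\le n^c$, a global explanation can be computed in time $2^{n^{1/2+o(1)}}$. Assuming (H), this cannot be done in time $2^{O(n^{1/2-\delta})}$ for any $\delta>0$.*
2. *For $\alpha\in(0,1)$ and $s\le n^c$, $\mathrm{GAP}(2^{n^\alpha})$ can be solved in time $2^{n^{1-\alpha+o(1)}}$. Assuming (H), it cannot be solved in time $2^{O(n^{1-\alpha-\delta})}$ for any $\delta>0$.*

In practice one may only wish to cover a dataset. One CPI-Xp per instance then suffices, and it is hard to do much better.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. Given a random forest or boosted tree $f$ of depth at most 6 and a list of $M$ positive instances, it is $\Sigma_2^p$-hard under randomised polynomial-time reductions to distinguish the following cases:*

- *$\mathrm{cov}(f)\le M^\varepsilon$;*
- *covering the list requires more than $M^{1-\varepsilon}$ explanations.*

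## 4 Building Hard Tree Ensembles

The reduction has two stages, which are linked by the following notion.

**Definition 5.** *Let $W$ be a finite set of* cells*. Let $\Psi$ be a CNF formula over variables $y_e$ ($e\in W$) and auxiliary variables. A set $S\subseteq W$ is* avoidable *if $\Psi$ has a model in which $y_e=0$ for all $e\in S$.*

We write $|\Psi|$ for the number of literal occurrences. We assume that $\Psi$ and its clauses are nonempty.

The first stage maps a true $\exists\forall$ formula to a formula $\Psi$ with many disjoint unavoidable sets, and a false one to a formula $\Psi$ for which every small set is avoidable. The second stage turns this polynomial gap into an exponential gap in $\mathrm{cov}(f)$.

**Tools.** A *$K$-expander* is a bipartite multigraph of left degree $d$, with $d$ divisible by 4, in which every set $X$ of at most $K$ left vertices has at least $\frac34d|X|$ neighbours. By Hall's theorem, the members of such a set $X$ can be given pairwise disjoint sets of $3d/4$ neighbours each.

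We use three published results. The first two are special cases of theorems of Guruswami *et al.* [2009].

**(E1)** Fix $\eta>0$. For $2\le K\le2^\kappa$, there is a $K$-expander with left side $\{0,1\}^\kappa$, degree $d=\kappa^{O(1)}$ and at most $d^2K^{1+\eta}$ right vertices. Neighbours are computable in time $\kappa^{O(1)}$. Divisibility of $d$ by 4 can be ensured by taking four copies of the right side.

**(E2)** Let $q\ge4\ell m$ be a power of two, and let $E$ be irreducible of degree $\ell$ over $\mathbb F_q$. For a polynomial $\tau$ of degree less than $\ell$ and $a\in\mathbb F_q$, put
$$F(\tau,a)=\big((\tau^{2^i}\bmod E)(a)\big)_{0\le i<m}.$$
Joining $\tau$ to the $q$ vertices $(a,F(\tau,a))$ gives a $2^m$-expander. A suitable $E$ can be found in deterministic polynomial time [Shoup, 1990]. Fast polynomial arithmetic then gives all neighbours of $\tau$ in time $mq(\log q)^{O(1)}$ [von zur Gathen and Gerhard, 2013].

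**(T)** Suppose that a nondeterministic random-access machine with logarithmic word size runs in time $T$ on inputs of length at most $T$, made of fixed data and a bit vector $y$. Then one can construct in time $T^{O(1)}$ a CNF formula $\Psi(y,z)$ of size $T(\log T)^{O(1)}$ such that $y$ is accepted if and only if $\Psi(y,\cdot)$ is satisfiable [Gurevich and Shelah, 1989; Cook, 1988].

**From formulas to avoidable sets.** We encode each candidate $\sigma$ by sets of cells, so that a small set $S$ contains the encodings of only a few candidates. These candidates can then be listed and refuted one by one. This use of list decoding is due to Umans [1999]. Here we also need many disjoint encodings of each candidate, and nearly linear decoding time. For the latter we adapt the recursive splitting of Ngo *et al.* [2011] and the linking of pieces by fingerprints of Larsen *et al.* [2016].

Fix $\eta>0$. Take an $\exists\forall$ formula of size $r$ and an integer $p\ge2$. By padding, which changes $r$ by at most a constant factor, assume that $r$ is a sufficiently large power of two and that $\sigma$ has exactly $r$ bits. The notation $\tilde O$ hides powers of $\log(rp)$.

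Let $m=\lceil2\log(rp)\rceil$. Let $q_0$ be the power of two in $[4m,8m)$, and put $q_h=2^hq_0$. For $0\le h<\log r$, apply (E2) with $\ell=2^h$ and $q=q_h$, reading bit strings of length $2^h$ as coefficient vectors. Call the resulting map $F_h$ and the resulting graph $G_h$.

The *pieces of level $h$* of $\sigma$ are obtained by cutting it into consecutive strings of length $2^h$. For each piece $\tau\tau'$ of level $h+1$, with halves $\tau$ and $\tau'$, and each $a\in\mathbb F_{q_h}$, the tuple
$$\big(h,\ a,\ F_h(\tau,a),\ F_h(\tau',a)\big)$$
is a *message of $\sigma$*. We write such tuples as bit strings of a common length $\lambda$, where $m\le\lambda=O(\log^2(rp))$. Each $\sigma$ has at most $rq_0\log r$ messages. Put
$$K=(p+1)\,\lambda\, r q_0\log r.$$
Then $rp\le K=\tilde O(rp)$, and $K\le2^m$ because $r$ is large.

A *node* is a pair $(i,\pi)$, where $i\in\{0,\dots,p\}$ and $\pi$ is a nonempty bit string of length at most $\lambda$. Encode nodes by strings of length $\kappa=\lambda+O(\log p)$, and apply (E1) with $K$ and $\eta/2$. The right side of this expander is our set $W$ of cells, and its degree is $d=\tilde O(1)$. Given $S\subseteq W$, a node is *heavy* if at least $3d/4$ of its edges end in $S$.

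The formula $\Psi$ is obtained by applying (T) to Algorithm 1.

**Algorithm 1** Refute (nondeterministic)

**Require:** $y\in\{0,1\}^W$.

```
1  S ← {e ∈ W : y_e = 0}; reject if |S| > K
2  Q ← the strings π of length λ such that, for some i, the node
       (i, π') is heavy for every nonempty prefix π' of π
3  L_0 ← {0, 1}
4  for h = 0, ..., (log r) − 1 do
5      guess pairwise disjoint sets Own(τ), for τ ∈ L_h, each made of
           3q_h/4 neighbours of τ in G_h; reject an invalid guess
6      each (h, a, u, u') ∈ Q with (a, u) ∈ Own(τ) and (a, u') ∈ Own(τ')
           gives one vote to the string ττ'
7      L_{h+1} ← the strings with at least q_h/2 votes
8  for each σ ∈ L_{log r} do: guess ω; reject if φ(σ, ω) = 1
9  accept
```

**Proposition 2.** *$W$ and $\Psi$ are computable in time polynomial in $rp$. They satisfy $rp\le|W|$ and $|W|+|\Psi|=O((rp)^{1+\eta})$. Moreover:*

1. *If the formula is true, there are $p+1$ pairwise disjoint unavoidable sets.*
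2. *If it is false, every set of at most $rp$ cells is avoidable.*

**From avoidable sets to ensembles.** A negative instance of our ensemble will contain a model of $\Psi$, written on storage units of its choice. A term that mentions few units cannot exclude such instances, since the model can be moved to other units. It must instead set an unavoidable set of cells to 0. Letting constraints apply only to selected elements recalls relativisation in proof complexity [Dantchev and Riis, 2003], and pointers are used for local verification in [Göös *et al.*, 2015].

Let $W$ be partitioned into $p$ *blocks* of $b$ cells, and fix an integer $D\ge1$. Let $R\ge2$ be least such that $N=R^D\ge|W|+|\Psi|$, and identify $[N]$ with $[R]^D$.

A *register* $X$ has Boolean attributes $I_{k,i}$ ($k\in[D]$, $i\in[R]$) and $J_{k,i}$ ($k\in[D]$, $i\in[R-1]$). With the constants $J_{k,0}=1$ and $J_{k,R}=0$, its clauses are
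$$J_{k,i-1}\Rightarrow J_{k,i}\vee I_{k,i}\qquad(k\in[D],\ i\in[R]).\tag{C0}$$
We write $[X=v]$ for the term $\bigwedge_kI_{k,v_k}$, and say that $X$ *shows* $v$ when this term holds. A register satisfying (C0) shows at least one value. To *set $X$ to $v$* is to make $I_{k,i}$ true exactly when $i=v_k$, and $J_{k,i}$ true exactly when $i<v_k$. Then (C0) holds and $X$ shows only $v$.

The ensemble has the following attributes:

- one attribute $y_e$ for each cell $e$;
- a register $\mathit{ptr}_i$ for each block $i$;
- $N$ *units*, where unit $j$ consists of two attributes $l_j,l'_j$ and two registers $\mathit{lab}_j,\mathit{next}_j$.

Unit $j$ is *live* if $\mathit{live}_j=l_j\wedge l'_j$ holds. Order the clauses of $\Psi$ cyclically, and fix a surjection from $[N]$ onto the literal occurrences of $\Psi$. Each $v\in[N]$ thus names a clause $\mathrm{cl}(v)$ and a literal $\mathrm{lit}(v)$ of that clause.

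Let $\Phi$ consist of (C0) for every register and of the following constraints, for all $j,j',v,v'\in[N]$.

- **(C1)** $y_e\wedge y_{e'}\wedge[\mathit{ptr}_i=j]\Rightarrow\mathit{live}_j$, for distinct cells $e,e'$ of block $i$.
- **(C2)** $\mathit{live}_j\wedge[\mathit{next}_j=j']\Rightarrow\mathit{live}_{j'}$.
- **(C3)** $\neg\big(\mathit{live}_j\wedge[\mathit{next}_j=j']\wedge[\mathit{lab}_j=v]\wedge[\mathit{lab}_{j'}=v']\big)$, if $\mathrm{cl}(v')$ is not the successor of $\mathrm{cl}(v)$.
- **(C4)** $\neg\big(\mathit{live}_j\wedge\mathit{live}_{j'}\wedge[\mathit{lab}_j=v]\wedge[\mathit{lab}_{j'}=v']\big)$, if $\mathrm{lit}(v)$ and $\mathrm{lit}(v')$ are complementary.
- **(C5)** $\mathit{live}_j\wedge[\mathit{lab}_j=v]\Rightarrow y_e$, if $\mathrm{lit}(v)$ is the positive literal $y_e$.

Each constraint amounts to one or two clauses, and we discard tautologies. The classifier is defined by
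$$f(\boldsymbol x)=0\iff\boldsymbol x\text{ satisfies }\Phi\text{ and some unit is live}.$$

We also define a distribution $\mu$ on instances. A *component* is a unit or a register $\mathit{ptr}_i$. Its first *resting state* sets its registers to $(1,\dots,1)$ and, for a unit, sets $(l_j,l'_j)=(1,0)$. Its second resting state is the bitwise complement of the first. Both satisfy (C0): in the second, $J_{k,1}$ and all $I_{k,i}$ with $i\ge2$ are true.

Under $\mu$, each component takes a uniformly random resting state, and in each block exactly one uniformly random cell has value 1. All these choices are independent. No unit is live, so $\mu$ is supported on positive instances.

**Proposition 3.** *For fixed $D$, one can construct in polynomial time a random forest and a boosted tree computing $f$, with depth at most $3D+3$, $2N\le n=O(N^{1+1/D})$ and $|f|=O(N^5)$. Moreover:*

1. *If there are $p+1$ pairwise disjoint unavoidable sets, then $\mathrm{cov}(f)$ is at most the number of trees.*
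2. *If $\Delta\le|W|$ and every set of at most $\Delta$ cells is avoidable, then every explanation $t$ satisfies $\mu(t)<2^{-\Delta/b}$.*

The two stages combine as follows.

**Proposition 4.** *Fix $D\ge1$ and $\varepsilon>0$. From an $\exists\forall$ formula of sufficiently large size $r$ and an integer $p\ge2$, one can construct in time polynomial in $rp$ a random forest (or boosted tree) $f$ and a polynomial-time sampler for a distribution $\mu$ on its positive instances. The model has $n$ Boolean attributes and $s$ trees of depth at most $3D+3$, where*
$$rp\le n\le(rp)^{1+1/D+\varepsilon},\qquad s\le|f|\le n^6.$$
*Put $k=p/(rp)^\varepsilon$. If the formula is true, then $\mathrm{cov}(f)\le s$. If it is false, then $\mu(t)<2^{-k}$ for every explanation $t$, and hence $\mathrm{cov}(f)>2^k$.*

## 5 Conclusion

The domain theory of a tree-based model brings the computation of one CPI-Xp within the reach of a SAT solver. We have shown that choosing CPI-Xps that cover a class returns the problem to the second level of the polynomial hierarchy, even when an error factor of $2^{n^\alpha}$ is tolerated. Under (H), the exponent $1/2$ achieved by an algorithm that only uses counterexamples cannot be improved by inspecting the model and asking arbitrary SAT queries.

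These are worst-case results, and our ensembles are constructed rather than learned. It would be useful to identify properties of learned ensembles under which set covering has a guarantee. The complexity of the gap problem for trees of depth 2 to 5 is also left open.

## References

[Amadori *et al.*, 2026] D. Amadori, M. Baldi, P. Sala, E. M. S. Tosato, and N. Zerman. Enumerating the maximal reasons of tree ensembles: Complexity and an anytime tableau. *CoRR*, abs/2612.50564, 2026.

[Audemard *et al.*, 2026] G. Audemard, S. Coste-Marquis, P. Marquis, M. Sabiri, and N. Szczepanski. Computing coverage-based prime implicant explanations for tree-based models. 2026.

[Cook, 1988] S. A. Cook. Short propositional formulas represent nondeterministic computations. *Information Processing Letters*, 26(5), 1988.

[Cooper and Amgoud, 2023] M. C. Cooper and L. Amgoud. Abductive explanations of classifiers under constraints: Complexity and properties. In *Proceedings of ECAI'23*, 2023.

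[Dantchev and Riis, 2003] S. Dantchev and S. Riis. On relativisation and complexity gap for resolution-based proof systems. In *Proceedings of CSL'03*, 2003.

[De *et al.*, 2015] A. De, I. Diakonikolas, and R. A. Servedio. Learning from satisfying assignments. In *Proceedings of SODA'15*, 2015.

[Göös *et al.*, 2015] M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. In *Proceedings of FOCS'15*, 2015.

[Gurevich and Shelah, 1989] Y. Gurevich and S. Shelah. Nearly linear time. In *Logic at Botik'89*, 1989.

[Guruswami *et al.*, 2009] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[Hellerstein *et al.*, 2012] L. Hellerstein, D. Kletenik, L. Sellie, and R. A. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proceedings of COLT'12*, 2012.

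[Larsen *et al.*, 2016] K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. In *Proceedings of FOCS'16*, 2016.

[Ngo *et al.*, 2011] H. Q. Ngo, E. Porat, and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. In *Proceedings of ICALP'11*, 2011.

[Shoup, 1990] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[Ta-Shma *et al.*, 2007] A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2), 2007.

[Umans, 1999] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS'99*, 1999.

[Umans, 2001] C. Umans. The minimum equivalent DNF problem and shortest implicants. *Journal of Computer and System Sciences*, 63(4), 2001.

[von zur Gathen and Gerhard, 2013] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

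## Supplementary Material: Proofs

### A. Generalising an explanation

This is the greedy method of [Audemard *et al.*, 2026], started from an arbitrary explanation $t$. Modulo $\Sigma^f$, a term consistent with $\Sigma^f$ entails a literal exactly when one of its own literals does.

First add to $t$ all the literals it entails. For $\ell\in t$, let $t^\ell$ be obtained by deleting every literal that entails $\ell$. Then $t^\ell$ is closed under entailment and strictly more general than $t$. Every strict generalisation of $t$ is a subset of some $t^\ell$. Replacing $t$ by an explanation of the form $t^\ell$ for as long as one exists therefore yields a CPI-Xp after $O(n^2)$ implicant tests.

### B. The reduction

**Proof of Proposition 2.** *Sizes and running time.* Expansion gives $|W|\ge3dK/4\ge K\ge rp$, and (E1) gives $|W|=\tilde O((rp)^{1+\eta/2})$.

Suppose that line 1 does not reject. A set of $K$ heavy nodes would have at most $|S|+Kd/4\le Kd/2$ neighbours, which contradicts expansion. So fewer than $K$ nodes are heavy, and $|Q|<K$. Line 2 is carried out by extending prefixes one bit at a time, starting from the empty prefix for each $i$ and keeping only heavy nodes. It examines at most $2(K+p+1)$ nodes and takes time $\tilde O(K)$.

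The sets $\mathrm{Own}(\tau)$ are disjoint, so each member of $Q$ casts at most one vote. Hence $|L_{h+1}|\le2K/q_h$. Together with $|L_0|=2$, this gives
$$|L_h|\le4K/q_h\le K\qquad(0\le h\le\log r).\tag{1}$$
By (E2), all neighbours of all members of $L_h$ are computed in time $\tilde O(q_h|L_h|)=\tilde O(K)$. Checking the guess and counting votes take time $\tilde O(K)$ with search trees, when strings are referred to by their indices in $L_h$. Writing $L_{h+1}$ takes $O(K)$ bits.

By (1), the last list has at most $K/r$ members, so line 8 also takes time $\tilde O(K)$. The fields and irreducible polynomials are precomputed and supplied with $\varphi$ as fixed data. Every computation path thus takes time $\tilde O(|W|)$, and (T) gives $|\Psi|=O((rp)^{1+\eta})$.

*True formulas.* Let $\sigma$ satisfy $\forall\omega\,\varphi(\sigma,\omega)$. Consider the nodes $(i,\pi)$ in which $\pi$ is a nonempty prefix of a message of $\sigma$. There are at most $K$ of them, so they can be given pairwise disjoint sets of $3d/4$ neighbours. Let $H_i$ be the union of the sets given to the nodes with first entry $i$. The sets $H_0,\dots,H_p$ are pairwise disjoint.

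Suppose that some $y$ vanishing on $H_i$ has an accepting computation. All the considered nodes with first entry $i$ are then heavy, so $Q$ contains every message of $\sigma$.

We show by induction that $L_h$ contains all pieces of $\sigma$ of level $h$. This holds for $h=0$. Let $\tau\tau'$ be a piece of level $h+1$, so that $\tau,\tau'\in L_h$. The vertex $(a,F_h(\tau,a))$ lies in $\mathrm{Own}(\tau)$ for $3q_h/4$ values of $a$, and the same is true for $\tau'$. Both hold for at least $q_h/2$ values of $a$. The corresponding messages are distinct and all vote for $\tau\tau'$, so $\tau\tau'\in L_{h+1}$.

It follows that $\sigma\in L_{\log r}$, and line 8 rejects. This contradiction shows that $H_i$ is unavoidable.

*False formulas.* Let $|S|\le rp$, and let $y$ vanish exactly on $S$. Line 1 does not reject. By (1), $|L_h|\le2^m$, so Hall's theorem provides a valid guess at each execution of line 5. Every $\sigma$ has a falsifying $\omega$, so line 8 can be passed. Thus $y$ is accepted and $S$ is avoidable. ∎

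**Proof of Proposition 3.** *The ensemble.* The formula $\Phi$ has $O(N^4)$ clauses, each with at most $\max(3D+2,\,2D+4)\le3D+3$ literals. For each clause, take $N$ copies of a tree that outputs 1 exactly when the clause is violated. For each unit, take one tree that outputs 1 exactly when the unit is not live. At least $N$ of these trees output 1 if and only if $f=1$. Adding constant trees gives the two models, of size $O(N^5)$.

There are $2N+p$ registers with $O(R)$ attributes each, and $|W|+2N$ other attributes. So $2N\le n=O(N^{1+1/D})$.

*Part 1.* We first show that the set of cells with value 0 in a negative instance is avoidable. Start from a live unit and repeatedly follow a value shown by its register $\mathit{next}$. By (C2), all visited units are live. At each visit, choose a value $v$ shown by $\mathit{lab}$.

By (C3), the clauses $\mathrm{cl}(v)$ run through all clauses of $\Psi$. By (C4), no two of the literals $\mathrm{lit}(v)$ are complementary. Make these literals true and all remaining variables false. This is a model of $\Psi$. By (C5), it gives $y_e$ the value 1 only if the instance does, which proves the claim.

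Let $H_0,\dots,H_p$ be pairwise disjoint and unavoidable. By the claim, each term $t_i=\bigwedge_{e\in H_i}\overline{y_e}$ is an explanation. The negation of each clause of $\Phi$ is also an explanation.

These terms cover every positive instance. Indeed, a positive instance that satisfies $\Phi$ has no live unit. By (C0) and (C1), it has at most one cell of value 1 in each block, hence at most $p$ in total. Some $H_i$ contains none of them, and then $t_i$ covers the instance.

The number of terms is the number of clauses of $\Phi$ plus $p+1$. Since $p+1\le N$, this is at most the number of trees.

*Part 2.* Let $t$ be a term with $\mu(t)\ge2^{-\Delta/b}$. We construct a negative instance covered by $t$.

Call a component *touched* if $t$ mentions one of its attributes, and let $u$ be the number of touched components. Let $\nu_i$ be the number of cells of block $i$ that occur negatively in $t$, and put $\nu=\sum_i\nu_i$. The two resting states of a component are complementary, so at most one resting state of a touched component agrees with $t$. By independence,
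$$\mu(t)\le2^{-u}\prod_i(1-\nu_i/b)\le2^{-u-\nu/b}.$$
Hence $ub+\nu\le\Delta$.

Let $S$ consist of the cells occurring negatively in $t$, together with all cells of the blocks whose pointer is touched. Then $|S|\le\Delta$, so $\Psi$ has a model $(y',z')$ with $y'=0$ on $S$. There are at least $N-\Delta\ge|\Psi|$ untouched units.

Take an instance in the support of $\mu$ that satisfies $t$, and modify it in three steps.

1. Choose a distinct untouched unit for each clause of $\Psi$ and make it live. Set its $\mathit{lab}$ to a value naming that clause and one of its literals that is true in $(y',z')$. Set its $\mathit{next}$ to the unit chosen for the successor clause.
2. Set every untouched register $\mathit{ptr}_i$ to one of these live units.
3. Replace $y$ by $y\vee y'$.

Touched components are unchanged. Cells only change from 0 to 1, and only outside $S$. So $t$ still holds.

Every register still satisfies (C0). A block with a touched pointer still has exactly one cell of value 1, and every other pointer shows only a live unit, so (C1) holds. The only live units are those of step 1, and each of their registers shows a single value. Thus (C2) and (C3) hold by construction. Constraint (C4) holds because the chosen literals are true in one assignment, and (C5) holds by step 3.

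The new instance satisfies $\Phi$ and has a live unit. It is negative, so $t$ is not an explanation. ∎

**Proof of Proposition 4.** Apply Proposition 2 with $\eta=\varepsilon/3$. Let $b$ be the least power of two with $pb\ge|W|$, so that $b=O(r(rp)^\eta)$. Add cells that do not occur in $\Psi$ until $|W|=pb$. Both conclusions of Proposition 2 remain true.

Now apply Proposition 3 with $\Delta=rp$. We have $N=O((rp)^{1+\eta})$, and therefore
$$n=O\big((rp)^{1+1/D+2\eta}\big),\qquad|f|=O(n^5),\qquad\Delta/b=\Omega\big(p/(rp)^\eta\big).$$
For large $r$, these give the stated bounds. The distribution $\mu$ can be sampled exactly because $b$ is a power of two. Finally, a global explanation covers the support of $\mu$, so in the false case it has more than $2^k$ members. ∎

### C. The results of Section 3

**Proof of Theorem 1.** For membership, guess at most $s$ terms and check, for all instances, that an instance is covered exactly when it is positive.

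For hardness, choose $D$ with $\alpha(1+1/D)<1$. When $\alpha<1/2$, we take $D=1$, which gives depth 6. Choose an integer $\beta$ large enough and $\varepsilon>0$ small enough that
$$\frac{\beta}{1+\beta}-\varepsilon>\alpha\Big(1+\frac1D+\varepsilon\Big).\tag{2}$$
Apply Proposition 4 with $p=r^\beta$. Then $k=(rp)^{\beta/(1+\beta)-\varepsilon}$. By (2), $k\ge n^\alpha+\log s$ for large $r$. A true formula thus gives $\mathrm{cov}(f)\le s$, and a false one gives $\mathrm{cov}(f)>s\,2^{n^\alpha}$. ∎

**Proof of Corollary 1.** Suppose that such an algorithm runs in time $P(|f|+\mathrm{cov}(f))$, for an increasing polynomial $P$. Run it for $P(|f|+s)$ steps on the instances of Theorem 1. It halts on yes-instances. On large no-instances it cannot halt, since every correct output is too long. Hence $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.

Conversely, a $\Sigma_2^p$ oracle finds a smallest global explanation by trying $s=0,1,2,\dots$ and then fixing the bits of a solution one at a time. If $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, a SAT oracle can simulate this within the required time. ∎

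**Proof of Proposition 1.** Suppose that $s$ explanations cover the list of an obstruction. One of them covers $j$ entries, so it consists of literals common to these entries. It then covers the associated negative instance, which is impossible.

For the converse, put $\theta=n/(sg)$. Suppose that, for every nonempty set of positive instances, some explanation covers at least a fraction $\theta$ of it. Then $sg$ greedy steps leave at most $2^n(1-\theta)^{sg}\le2^ne^{-n}<1$ instances uncovered, contradicting $\mathrm{cov}(f)>sg$. So there is a nonempty set $U$ of positive instances of which every explanation covers less than a fraction $\theta$.

Draw $sj$ entries independently and uniformly from $U$. There are at most $3^n$ explanations. The probability that one of them covers $j$ entries is at most
$$3^n\binom{sj}{j}\theta^j\le3^n\Big(\frac{en}{g}\Big)^j\le3^ng^{-j/2}\le(3/4)^n<1.$$
Fix a list for which this does not happen. The literals common to any $j$ entries do not form an explanation, so some negative instance satisfies them. This gives the obstruction. ∎

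**Proof of Theorem 2.** Let $g=\lfloor2^{\gamma n}\rfloor$. The finitely many values of $n$ with $g<9n^2$ are handled by exhaustive search. For the others, Proposition 1 gives every no-instance an obstruction with $j=O(1/\gamma)$, while yes-instances have none. Such an obstruction has polynomial size and can be checked in polynomial time. So the problem is in coNP.

For hardness, take a 3-CNF formula $\psi(z)$ and $2p$ new attributes $y$. Let $f=1$ exactly when $\psi(z)$ holds and $y$ has at least $p$ ones. If $\psi$ has $C$ clauses, take $p+1$ copies of a tree for each clause and one tree for each $y_i$. Then $f=1$ if and only if at least $(p+1)C+p$ trees output 1.

If $\psi$ is unsatisfiable, $\mathrm{cov}(f)=0$. Otherwise fix a model $z$. An explanation cannot cover two instances $(y,z)$ and $(y',z)$ in which $y$ and $y'$ have exactly $p$ ones, since it would also cover the negative instance $(y\wedge y',z)$. Hence $\mathrm{cov}(f)\ge\binom{2p}{p}$. This exceeds $2^{\gamma n}$ when $p$ is a large enough constant multiple of the number of variables of $\psi$. Taking $s=1$ completes the reduction. ∎

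**Proof of Theorem 3.** *Upper bounds.* Hellerstein *et al.* [2012] show that a DNF formula with polynomially many terms over $n$ variables can be learned exactly in time $2^{\sqrt n(\log n)^{O(1)}}$. Their algorithm submits DNF hypotheses and receives a counterexample to each incorrect one.

Apply it to $f\vee\neg\Sigma^f$, which has a DNF formula with $\mathrm{cov}(f)+O(n^2)$ terms. Each counterexample is found with at most $n+1$ SAT calls. The terms of the final hypothesis that are consistent with $\Sigma^f$ form a global explanation.

For part 2, apply Proposition 1 with $g=\lfloor2^{n^\alpha}\rfloor$ and $n$ large. An obstruction has size $2^{O(n^{1-\alpha}\log n)}$, and its existence is decided by one SAT query of size $2^{O(n^{1-\alpha}\log n)}$.

*Lower bound in part 1.* We may assume $\delta<1/2$. Choose $D$ and $\varepsilon<\delta/2$ such that
$$2(1+1/D+\varepsilon)(1/2-\delta)<1-\delta.$$
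Apply Proposition 4 with $p=r$, and run the supposed algorithm on $f$ for $2^{r^{1-\delta}}$ steps. If it outputs a set of terms, check with one SAT call that their disjunction is equivalent to $f$.

If the formula is true, the promise holds, and for large $r$ the algorithm finishes in time with a correct output. If the formula is false, then $\mathrm{cov}(f)>2^{r^{1-2\varepsilon}}>2^{r^{1-\delta}}$, so no output passes the check. This decides the formula in time $2^{O(r^{1-\delta})}$, contrary to (H).

*Lower bound in part 2.* We may assume $\delta<1-\alpha$. Choose a rational $\beta>\alpha/(1-\alpha)$ so close to $\alpha/(1-\alpha)$ that $(1+\beta)(1-\alpha-\delta)<1$. Then choose $D$ and $\varepsilon$ such that (2) holds and
$$\zeta=(1+\beta)(1+1/D+\varepsilon)(1-\alpha-\delta)<1.$$
As in the proof of Theorem 1, Proposition 4 with $p=\lceil r^\beta\rceil$ is a reduction to $\mathrm{GAP}(2^{n^\alpha})$. The supposed algorithm then decides $\exists\forall$ formulas of size $r$ in time $2^{O(r^\zeta)}$, contrary to (H). ∎
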